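# The Price of Order-Threshold Policies in ISAC Feedback Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much can be lost by using threshold policies for feedback control via integrated sensing and communication (ISAC). In the model of Soleymani, Assaad, and Baras, a base station either senses a Gauss–Markov source or transmits its estimate to it, with success probabilities $\lambda_s\le\lambda_c$. They show that, under a condition on the value function, the optimal policy has an order-threshold structure in the two estimation covariances. We prove that, for generic sources with fewer outputs than states and positive definite state weights, this structure fails at every stage except the last two. We then quantify the cost of imposing it. For fixed reliabilities with $0<\lambda_s<1$, the worst-case ratio between the best order-threshold cost and the optimal linear-quadratic-Gaussian (LQG) cost, over sources of all dimensions, is $\exp(\Theta(\sqrt N))$, where $N$ is the horizon. The lower bound uses a stable, time-invariant, single-input source of dimension $O(N^{5/2})$. The upper bound holds for every source.

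## I. Introduction

A base station that supports a control loop through ISAC must divide its time between learning the state of a source and reporting what it has learned. A natural rule is to transmit when the source is poorly informed and to sense when the base station is poorly informed. Soleymani, Assaad, and Baras [1] formalise this rule in the Loewner order and prove it optimal under a local Lipschitz condition on the value function. This leaves open whether the condition can be removed and, if not, whether the rule remains approximately optimal.

The obstacle is that measurements can be complementary. A position measurement, for example, reveals more about velocity when the previous position is well known. A better-informed base station may therefore have more reason to keep sensing. We show that this effect is generic under partial observation, and we find the rate at which the resulting losses can accumulate.

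## II. Related Work

Our results concern the structure of optimal schedules and the limits of approximate ones.

*1) Threshold Structures:* The closest work is [1]. Threshold results for ISAC with an age-of-information cost appear in [2], [3], where the state is a pair of integers. For a sensor that transmits raw measurements, Leong, Dey, and Quevedo [4] prove threshold optimality in the scalar case and give numerical counterexamples in the vector case. Failure of Loewner monotonicity is thus known for particular instances of a different model, in which sensing and transmission do not compete. We know of no earlier bound, in either direction, on the loss of order-threshold policies in the model of [1].

*2) Complementary Measurements:* Kalman filtering costs need not exhibit diminishing returns [5], and sensor selection for filtering and LQG control is hard to approximate [6], [7]. Our lower bound is unconditional and concerns the form of a policy rather than the effort needed to compute it. To build complementary measurements, we borrow Shamir's secret sharing [8] and the AND/OR composition of Benaloh and Leichter [9]. Gaussian versions of secret sharing appear in [10].

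### A. Contributions and Outline

We give a linear-algebraic condition under which the conclusion of [1, Theorem 1] about the ISAC policy fails, and show that it is generic under partial observation. We then construct sources on which every order-threshold policy loses a factor $\exp(\Omega(\sqrt N))$. Finally, we prove that some order-threshold policy always loses at most $\exp(O(\sqrt N))$. Section III states the problem, Section IV contains the results and proofs, Section V gives an exact numerical example, and Section VI concludes.

## III. Problem Statement

### A. System Model

We use the model of [1]. The source obeys
$$x_{k+1}=Ax_k+Ba_k+w_k,\qquad k=0,\dots,N,$$
where $x_0\in\mathbb R^n$ is Gaussian with covariance $M_0\succ0$. The base station initially observes $y_0=Cx_0+v_0\in\mathbb R^p$. The noises $w_k$ and $v_k$ are white, zero-mean Gaussian, and independent of each other and of $x_0$, with covariances $W,V\succ0$.

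In slot $k$, the base station senses ($u_k=0$) or communicates ($u_k=1$). Sensing yields $y_{k+1}=Cx_{k+1}+v_{k+1}$ with probability $\lambda_s$. Communication succeeds with probability $\lambda_c$, in which case the source can use the base-station estimate from time $k+1$. We call this a *delivery*. Link outcomes are independent and acknowledged. Throughout,
$$0<\lambda_s\le\lambda_c\le1,\qquad q:=1-\lambda_s>0,\qquad r:=1-\lambda_c\le q.$$

### B. Decision-Making Problem

An ISAC policy $\pi$ chooses $u_k$ from past modes and link outcomes. The controller also knows the delivered estimates. Let $\Upsilon(\pi)$ be the minimum over controllers of
$$\frac1{N+1}\mathsf E\Big[\sum_{k=0}^{N+1}x_k^\top\Omega^x_kx_k+\sum_{k=0}^N\big(a_k^\top\Omega^a_ka_k+\theta^s(1-u_k)+\theta^cu_k\big)\Big],$$
where $\Omega^x_k\succeq0$, $\Omega^a_k\succ0$, and $\theta^c\ge\theta^s>0$. Put $\bar\theta=\theta^c-\theta^s$ and $\Upsilon^\star=\min_\pi\Upsilon(\pi)$.

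## IV. Main Results

We begin with the reduction to covariances. Define
$$\Phi(X)=AXA^\top+W,\qquad\Psi(X)=\big(\Phi(X)^{-1}+C^\top V^{-1}C\big)^{-1}.$$
Both maps are Loewner monotone, and $\Psi\preceq\Phi$. Starting from $S_{N+1}=\Omega^x_{N+1}$, let
$$\Gamma_k=A^\top S_{k+1}B(B^\top S_{k+1}B+\Omega_k^a)^{-1}B^\top S_{k+1}A,\qquad S_k=\Omega^x_k+A^\top S_{k+1}A-\Gamma_k,$$
and write $c_k(X)=\operatorname{tr}(\Gamma_kX)$. The next statement is Proposition 1 of [1] together with the standard separation argument in Step 1 of the proof there. It does not use the Lipschitz condition.

**Proposition 1.** *The source and base-station error covariances start at $P_0=M_0$ and $Q_0=(M_0^{-1}+C^\top V^{-1}C)^{-1}$. The pair $(P,Q)$ moves to $(\Phi P,\Psi Q)$ after successful sensing, to $(\Phi Q,\Phi Q)$ after a delivery, and to $(\Phi P,\Phi Q)$ otherwise. Moreover, $(N+1)\Upsilon(\pi)=J_\circ+J(\pi)$, where*
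$$J(\pi)=\mathsf E\sum_{k=0}^N\big(c_k(P_k)+\bar\theta u_k\big),\qquad J_\circ=\mathsf E[x_0^\top S_0x_0]+\sum_{k=0}^N\big(\operatorname{tr}(S_{k+1}W)+\theta^s\big).$$

Let $J^\star=\min_\pi J(\pi)$, and let $\mathcal V_k$ be the associated cost-to-go on $\mathcal D=\{(P,Q):0\preceq Q\preceq P\}$. By backward induction, it is continuous and nondecreasing in both arguments. With $f=\mathcal V_{k+1}$, the advantage of communicating is
$$\Delta_k(P,Q)=-\bar\theta+\lambda_sf(\Phi P,\Psi Q)+(\lambda_c-\lambda_s)f(\Phi P,\Phi Q)-\lambda_cf(\Phi Q,\Phi Q).\tag{1}$$

**Definition 1 (Order-Threshold Policy).** A subset of $\mathcal D$ is an *order-threshold region* if it is upward closed in $P$ and downward closed in $Q$. An *order-threshold policy* communicates at stage $k$ exactly on such a region. The region may depend on $k$ and on all problem data, including $M_0$.

Theorem 1 of [1] states that, under its Lipschitz condition, every set $\{\Delta_k\ge0\}$ is an order-threshold region. Its proof of upward closure in $P$ does not use the condition. Our first result concerns closure in $Q$.

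**Theorem 1.** *Let $k\le N-2$ and $\Gamma_{k+1}A\ne0$. Suppose that some $\zeta\in\mathbb R^n$ satisfies*
$$CA\zeta=0,\qquad\Gamma_{k+2}A^2\zeta\ne0,\qquad CA^j\zeta\ne0\quad(2\le j\le N-k).\tag{2}$$
*Then there are $0\preceq Q\prec Q'\preceq P$ with $\Delta_k(P,Q)<0<\Delta_k(P,Q')$.*

*In particular, suppose that $1\le p<n$, $B\neq0$, all $\Omega^x_k\succ0$, and $A$ is invertible with none of $A,\dots,A^{N-1}$ a multiple of $I$. Then, for almost every $C$, the conclusion holds at every stage $k\le N-2$.*

Note that the Lipschitz condition of [1] therefore fails for these sources, whatever the noise levels and operating costs. The range of stages cannot be enlarged, since $\Delta_N=-\bar\theta$ and $\Delta_{N-1}=-\bar\theta+\lambda_c\operatorname{tr}(A^\top\Gamma_NA(P-Q))$.

The states in Theorem 1 need not be visited from a given initial condition. The next two results concern the cost actually incurred.

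**Theorem 2.** *There is $c=c(\lambda_s,\lambda_c)>0$ such that, for every sufficiently large $N$, there is an instance in which every order-threshold policy satisfies*
$$\Upsilon(\pi)\ge e^{c\sqrt N}\,\Upsilon^\star .$$
*The instance has a nilpotent matrix $A$, one input, time-invariant weights, $\theta^c=\theta^s$, and dimension $O(N^{5/2})$.*

For the upper bound, put $h_{N+1}=g_{N+1}=0$ and
$$h_k(X)=c_k(X)+qh_{k+1}(\Phi X),\qquad g_k(X)=c_k(X)+qg_{k+1}(\Phi X)+\lambda_sg_{k+1}(\Psi X).\tag{3}$$
These functions are nondecreasing. Hence, for any numbers $\tau_k>0$, the rule
$$u_k=1\iff h_k(P_k)\ge\tau_k\,g_k(Q_k)\tag{4}$$
is an order-threshold policy. So is the policy that always senses.

**Theorem 3.** *For every instance with $N\ge1$, either always sensing or a policy of the form (4) satisfies*
$$\Upsilon(\pi)\le\frac{2(N+1)^2}{q}\,e^{9\sqrt{N/q}}\;\Upsilon^\star .$$

Together, Theorems 2 and 3 show that, for fixed reliabilities,
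$$\sup_{\text{instances}}\ \min_{\pi\text{ order-threshold}}\frac{\Upsilon(\pi)}{\Upsilon^\star}=\exp\big(\Theta(\sqrt N)\big).$$

### A. Proof of Theorem 1

We find two covariances that agree to leading order but respond very differently to one measurement. We use the standard bound, valid for every gain $G$,
$$\Psi(X)\preceq(I-GC)\Phi(X)(I-GC)^\top+GVG^\top.\tag{5}$$

*Step 1: The two covariances.* For large $t$, set
$$z=t\zeta+A\zeta,\qquad Q=tzz^\top,\qquad Q'=Q+t^2I.$$
The vector $\nu=CAz=CA^2\zeta$ is nonzero and does not depend on $t$. The gain $G=Az\nu^\top/|\nu|^2$ is $O(t)$ and satisfies $(I-GC)Az=0$. Thus (5) gives $\Psi(Q)=O(t^2)$.

Next, let $\xi\in\mathbb R$ and $\eta\in\mathbb R^n$ be independent standard Gaussians. Then $Q'$ is the covariance of
$$\sqrt t\,\xi z+t\eta=t^{3/2}\xi\zeta+t\eta',\qquad\eta'=\eta+t^{-1/2}\xi A\zeta.$$
Since $CA\zeta=0$, the next measurement depends only on $\eta'$ and the noises $w,v$. Conditioning on all three can only reduce the error covariance, and $\operatorname{var}(\xi\mid\eta')=(1+|A\zeta|^2/t)^{-1}$. Hence, for large $t$,
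$$\Psi(Q')\succeq\tfrac12t^3A\zeta\zeta^\top A^\top.$$

*Step 2: The sensing term of (1).* For $P\succeq Q'$, let $\beta(P)=\sum_{j=0}^{N-k-1}r^jc_{k+1+j}(\Phi^{j+1}P)$, with $0^0=1$. Always communicating gives
$$f(\Phi P,\Psi Q)\le\beta(P)+O(t^2),$$
uniformly in $P$. Now start from $(\Phi P,\Psi Q')$. Under any policy, the first $j$ slots contain no delivery with probability at least $r^j$. Also, under either first action, the expected cost at time $k+2$ is at least $rc_{k+2}(\Phi^2P)+\lambda_cc_{k+2}(\Phi\Psi Q')$. Therefore
$$f(\Phi P,\Psi Q')\ge\beta(P)+\tfrac12\lambda_ct^3(A^2\zeta)^\top\Gamma_{k+2}A^2\zeta,$$
and the coefficient of $t^3$ is positive by (2).

*Step 3: The delivery term of (1).* Suppose that $t^{-3}X\to ee^\top$. Then $t^{-3}\Phi(X)\to Aee^\top A^\top$. If $CAe\neq0$ or $e=0$, then (5), with a fixed gain satisfying $GCAe=Ae$, gives $t^{-3}\Psi(X)\to0$.

Both $t^{-3}Q$ and $t^{-3}Q'$ tend to $\zeta\zeta^\top$. Start at stage $k+1$ from $(\Phi Q,\Phi Q)$ or $(\Phi Q',\Phi Q')$, and fix the subsequent modes and outcomes. By (2), each covariance at time $k+j\le N$, divided by $t^3$, tends to zero if it incorporates a new measurement, and to $A^j\zeta(A^j\zeta)^\top$ otherwise. The limits are the same for both starts. There are finitely many histories and policies, so
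$$f(\Phi Q',\Phi Q')-f(\Phi Q,\Phi Q)=o(t^3).$$

*Step 4: The sign change.* The remaining term of (1) is nondecreasing in $Q$. Steps 2 and 3 thus give $t$ and $\delta>0$ such that
$$\Delta_k(P,Q')-\Delta_k(P,Q)\ge\delta\quad\text{for all }P\succeq Q'.$$
Since $\Psi\preceq\Phi$, we have $\Delta_k(Q',Q')\le0$. Since $f(\Phi P,\cdot)\ge c_{k+1}(\Phi P)$ and $\Gamma_{k+1}A\ne0$, we have $\Delta_k(Q'+sI,Q')\to\infty$ as $s\to\infty$. By continuity, some $P\succeq Q'$ has $\Delta_k(P,Q')=\delta/2$. This proves the first assertion.

*Step 5: Genericity.* Under the additional hypotheses, $S_j\succeq\Omega_j^x\succ0$, so every $\Gamma_j$ is nonzero. Draw $C$ with independent standard Gaussian entries, draw $e$ uniformly from the unit sphere of $\ker C$, and put $\zeta=A^{-1}e$. By rotational invariance, $e$ is uniform on the unit sphere of $\mathbb R^n$. Almost surely, then, $\Gamma_{k+2}Ae\ne0$ for all $k\le N-2$, and $e$ is not an eigenvector of any of $A,\dots,A^{N-1}$. Given $e$, the first row of $C$ is nonzero and has an orthogonally invariant law on $e^\perp$. Hence $CA^je\neq0$ almost surely for $1\le j<N$, which gives (2). ∎

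### B. Proof of Theorem 2

We divide time into $\Theta(\sqrt N)$ blocks and require a delivery in each. Every block has one slot in which sensing is useless, so that transmitting sacrifices nothing. This slot comes earlier when the base station knows less, and an order-threshold policy cannot fully exploit it.

*Step 1: A scheduling problem.* Define
$$b=q^{-1/8},\qquad\chi=\frac{1/b-q}{\lambda_s},\qquad\kappa=\frac{\lambda_cb}{1-rb}.$$
Then $rb\le qb<1$, $0<\chi<1$, and
$$b(q+\lambda_s\chi)=1,\qquad b(r+\lambda_c/\kappa)=1.\tag{6}$$
Put
$$\omega=\max\{1-qb,\ qb+(1-qb)rb\},\qquad\Lambda_0=\kappa/b,\qquad\Lambda=\kappa-\omega(\kappa-\Lambda_0).$$
We have $rb\le\omega<1$ and $1\le\Lambda_0<\Lambda\le\kappa$.

Choose an integer $\bar m$ such that $3K\kappa^Kq^{\bar mK/2-3/4}\le1$ for all $K\ge1$. Let $m=\bar mK$ and $d=2m+3$, where $K$ is the largest integer with $(K+1)d\le N$. Thus $K=\Theta(\sqrt N)$.

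Divide the first $(K+1)d$ slots into consecutive blocks $\mathcal B_1,\dots,\mathcal B_{K+1}$. Each consists, in order, of $m$ plain slots, a *flag* slot, an *early* slot, a *late* slot, and $m$ more plain slots. For a set $D$ of slots, let $\ell_i(D)$ count the satisfied clauses among the following clauses of block $i$:

- "$t\in D$", one for each plain slot $t$;
- "flag $\in D$ or late $\in D$";
- "flag $\in D$ and early $\in D$".

The functions $\varphi_i(D)=b^{d-1}\chi^{\ell_i(D)}$ and $F_i=\prod_{j\le i}\varphi_j$, with $F_0=1$, are nonincreasing in $D$. With $R=b^d\kappa^K$, define
$$f_{id}(D)=R\,F_{i-1}(D)\,\mathbf 1[D\cap\mathcal B_i=\emptyset]\quad(1\le i\le K),\qquad f_{(K+1)d}(D)=F_K(D),$$
and $f_k=0$ at all other times.

Let $T$ be the set of slots with successful sensing. Let $D_k\subseteq T$ consist of those followed by a delivery in a slot before $k$. We first study the cost
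$$\tilde J(\pi)=\mathsf E\sum_kf_k(D_k),$$
and then realise it by a source.

*Step 2: The loss in one block.* Call the late slot *idle* if the flag belongs to $T$, and call the early slot idle otherwise. Whether a slot is idle is known when it begins. Inspection of the clauses gives
$$\varphi_i(T)=\prod_{t\in\mathcal B_i\text{ not idle}}b\chi^{\mathbf 1[t\in T]}.$$
Let $\mathcal N_i$ be the event that block $i$ has no delivery, and put $\Xi_i=\varphi_i(T)\kappa^{\mathbf 1[\mathcal N_i]}$.

Let $\pi^\circ$ be the policy that, in each block, communicates from the idle slot until the first delivery or the end of the block, and senses otherwise. We claim that, conditionally on any history before block $i$,
$$\mathsf E\,\Xi_i=\Lambda_0\ \text{ under }\pi^\circ,\qquad\mathsf E\,\Xi_i\ge\Lambda\ \text{ under any order-threshold policy}.\tag{7}$$

Follow a weight through the block. It starts at $\kappa$, is multiplied by $b\chi^{\mathbf 1[t\in T]}$ in each non-idle slot, and is divided by $\kappa$ at the first delivery. It ends at $\Xi_i$. Call the block *open* until its first delivery. By (6), the conditional mean multiplier in a slot equals one, with two exceptions:

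- it is $1/b$ for a transmission in the idle slot of an open block;
- it is $b>1$ for a transmission in a non-idle slot of a closed block.

Consequently,
$$\mathsf E\,\Xi_i\ge\kappa-(1-1/b)H,\tag{8}$$
where $H$ is the expectation of the weight at the start of the idle slot, restricted to the event that the block is open and the policy transmits there. Under $\pi^\circ$, equality holds and $H=\kappa$. This proves the first half of (7).

Now take an order-threshold policy. In a non-idle slot, the weight restricted to open blocks has mean multiplier $1$ under sensing and $rb$ under communication. Its expectation at the start of the flag slot is thus at most $\kappa$. Fix an open history at that point, with state $(P,Q)$. We bound its contribution to $H$ per unit weight.

If the policy transmits in the flag slot, the contribution is at most $rb$. If it senses, failure carries weighted probability $qb$ and leads to $(\Phi P,\Phi Q)$, while success carries weighted probability $1-qb$ and leads to $(\Phi P,\Psi Q)$. There are then two cases.

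- The policy senses in the early slot after failure. It misses the idle slot on that branch, so the contribution is at most $1-qb$.
- The policy transmits in the early slot after failure. Since $\Psi Q\preceq\Phi Q$, it must also transmit there after success, when that slot is not idle. The contribution is at most $qb+(1-qb)rb$.

Hence $H\le\omega\kappa$, and (8) completes the proof of (7).

*Step 3: The losses multiply.* Under an order-threshold policy, $X_i=\Lambda^{K-i}\prod_{j\le i}\Xi_j$ is a submartingale with $X_0=\Lambda^K$. Let $I$ be the first block without a delivery, with $I=\infty$ if there is none. If $I=i\le K$, then $D_{id}\cap\mathcal B_i=\emptyset$ and
$$X_i\le\Lambda^{K-i}\kappa b^dF_{i-1}(T)\le R\,F_{i-1}(D_{id})=f_{id}(D_{id}).$$
If $I>K$, then $X_K=F_K(T)\le f_{(K+1)d}(D_{(K+1)d})$. Optional stopping at $\min\{I,K\}$ gives
$$\tilde J(\pi)\ge\Lambda^K.\tag{9}$$

Under $\pi^\circ$, the blocks are independent, $\mathsf E\varphi_i(T)\le\Lambda_0$, and $\Pr(\mathcal N_i)\le q^m$. Put $\delta=b^dq^m$. The choice of $\bar m$ gives $3KR\delta\le1$, and in particular $\delta\le1/3$.

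Fix $i\le K+1$, and let $j\le i$ be the last block up to $i$ with a delivery, or $j=0$ if there is none. The sets $D_{id}$ and $T$ agree on all blocks before $j$. If $j<i$, then $\mathcal N_{j+1},\dots,\mathcal N_i$ occur and
$$F_{i-1}(D_{id})\le b^{d(i-j)}F_{\max\{j-1,0\}}(T).$$
Summing over $j<i$ and using independence,
$$\mathsf E\big[F_{i-1}(D_{id})\mathbf 1[\mathcal N_i]\big]\le\Lambda_0^K\sum_{l\ge1}\delta^l\le2\delta\Lambda_0^K.$$
If $j=i$, then $F_{i-1}(D_{id})=F_{i-1}(T)$. In that case, $D_{id}\cap\mathcal B_i=\emptyset$ requires the first $m$ sensing attempts of block $i$ to fail, which has probability $q^m\le\delta$. Therefore
$$\tilde J(\pi^\circ)\le(3KR\delta+1+2\delta)\Lambda_0^K\le3\Lambda_0^K.\tag{10}$$

*Step 4: Gaussian realisation.* We construct jointly Gaussian, centred scalars $Z_k$ and vectors $Y_t$ such that, for every $k$ and $D$,
$$\tfrac12f_k(D)\le\operatorname{var}(Z_k\mid Y_t,\ t\in D)\le f_k(D).\tag{11}$$

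For integers $0\le\ell\le L$,
$$\chi^\ell=\sum_{j=1}^L(\chi^{j-1}-\chi^j)\mathbf 1[\ell<j]+\chi^L\mathbf 1[\ell<L+1].$$
Thus each nonzero $f_k$ is a sum of at most $N+1$ terms
$$\beta\,\mathbf 1[\ell(D)<j,\ D\cap\mathcal B=\emptyset],\qquad\beta>0.\tag{12}$$
Here $\ell(D)$ counts the satisfied clauses in a list numbered $1,\dots,L$, and $\mathcal B$ is a block or is empty.

Independently for each term, draw a secret $\xi$ of variance $\beta$. Let $\psi$ be a polynomial of degree at most $j-1$ with constant coefficient $\xi$. Its other coefficients are *masks*, meaning independent centred Gaussians of variance $\sigma^2$. Assign numbers to slots as follows.

- If clause $l$ is a single-slot or an "or" clause, give $\psi(l)$ to each of its slots.
- If clause $l$ is an "and" clause, give a fresh mask to the flag slot, and $\psi(l)$ plus that mask to the early slot.
- Give $\xi$ to every slot of $\mathcal B$.

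If (12) vanishes, the numbers held by $D$ determine $\xi$ linearly, either directly or by interpolation.

Otherwise, fewer than $j$ clauses are satisfied, and $D$ misses $\mathcal B$. Adding $\prod_{l\text{ satisfied}}(1-s/l)$ to $\psi(s)$ raises $\xi$ by one and preserves the values of the satisfied clauses. An unsatisfied "and" clause shows $D$ at most one number, which can be preserved by shifting its fresh mask. So, writing $\eta$ for the vector of masks, there is a deterministic $\nu$ such that the shift $(\xi,\eta)\mapsto(\xi+1,\eta+\nu)$ changes nothing held by $D$. By linearity, those numbers are functions of $\eta-\xi\nu$. The conditional variance of $\xi$ is therefore at least $(1/\beta+|\nu|^2/\sigma^2)^{-1}$. For large $\sigma$, this is at least $\beta/2$ for all terms and all such $D$.

Let $Z_k$ be the sum of the secrets belonging to $f_k$. Let $Y_t$ list the numbers given to slot $t$, padded with zeros to length $p=2(K+1)(N+1)$. Independence across terms gives (11).

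*Step 5: The source.* Take the state $x=(e,z^0,\dots,z^N,s^0,\dots,s^{N+1})$, with $e,z^j\in\mathbb R$ and $s^j\in\mathbb R^p$. Define $A$, $B$, and $C$ by
$$e\leftarrow z^0+a,\qquad z^j\leftarrow z^{j+1},\qquad s^j\leftarrow s^{j+1},\qquad Cx=s^0,$$
with zeros shifted into the ends of the registers. Then $A$ is nilpotent and $n=O(N^{5/2})$. Let $x_0$ be $(0,Z_0,\dots,Z_N,0,Y_0,\dots,Y_N)$ plus independent Gaussian noise of covariance $\varepsilon I$. Set
$$W=\varepsilon I,\quad V=\varepsilon I,\quad x^\top\Omega_k^xx=e^2,\quad\Omega_k^a=\theta^s=\theta^c=\varepsilon.$$
The Riccati recursion gives
$$x^\top S_kx=e^2+\frac{\varepsilon}{1+\varepsilon}\sum_{j=0}^{N-k}(z^j)^2,\qquad x^\top\Gamma_kx=\frac{(z^0)^2}{1+\varepsilon}.$$
For fixed $N$, it follows that $J_\circ=O(\varepsilon)$.

Up to noise of covariance $O(\varepsilon)$ that is independent of $(Z,Y)$, we have $z^0_k=Z_k$, $y_0=0$, and $y_{t+1}=Y_t$ for $t\in T$. Such noise cannot decrease the conditional variance in (11). Reusing the noiseless linear estimator shows that it adds only $O(\varepsilon)$. There are finitely many histories, so uniformly in $\pi$,
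$$\tfrac12\tilde J(\pi)-O(\varepsilon)\le(N+1)\Upsilon(\pi)\le\tilde J(\pi)+O(\varepsilon).$$
For small $\varepsilon$, (9) and (10) now give, for every order-threshold policy,
$$\Upsilon(\pi)/\Upsilon^\star\ge\tfrac17(\Lambda/\Lambda_0)^K.$$
Since $\Lambda>\Lambda_0$ and $K=\Theta(\sqrt N)$, the theorem follows. ∎

Note that only one property of the policy was used: if it would transmit just after a failed sensing attempt, it also transmits after a successful one. Theorem 2 thus holds for all history-dependent policies with this property.

### C. Proof of Theorem 3

We draw the thresholds at random and control a mixture of geometric means of $h_k$ and $g_k$.

*Step 1: Preliminary bounds.* Backward induction in (3), using $\Psi\preceq\Phi$, gives
$$0\le h_k\le g_k,\qquad g_k(Q)\le\mathcal V_k(P,Q).$$
In particular, $g_0(Q_0)\le J^\star$.

Suppose that an optimal policy never communicates with probability at least $1/2$. On that event $P_k=\Phi^kP_0$ for all $k$, so always sensing costs at most $2J^\star$, and we are done. We may therefore assume that it communicates with probability greater than $1/2$, which implies $\bar\theta\le2J^\star$.

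Let $\rho=\sqrt{20N/q}\ge4$. In (4), take
$$\tau_k=\exp\big(\rho-\sqrt{\rho/U_k}\big),$$
where the $U_k$ are independent and uniform on $(0,1]$. Define
$$L(h,g)=e^{-\rho}h+\int_0^1s\,(e^{-\rho}h)^sg^{1-s}\,ds,\qquad L_k=L\big(h_k(P_k),g_k(Q_k)\big).$$
The function $L$ is nondecreasing and homogeneous of degree one, and $L(1,1)\le e^{-\rho}+\rho^{-2}\le2\rho^{-2}$.

*Step 2: The drift.* We claim that, given the history before $U_k$ is drawn,
$$\mathsf E\,L_{k+1}\le\Big(1+\frac{20}{q\rho}\Big)L_k=\Big(1+\frac\rho N\Big)L_k.\tag{13}$$

Let $(P,Q)$ be the state and $\alpha$ the probability of communicating. Write
$$h=h_k(P),\quad g=g_k(Q),\quad H=h_{k+1}(\Phi P),\quad G_0=g_{k+1}(\Phi Q),\quad G_1=g_{k+1}(\Psi Q).$$
By (3), $qH\le h$ and $qG_0+\lambda_sG_1\le g$. The slot fails with probability $(1-\alpha)q+\alpha r\le q$. Since also $h_{k+1}(\Phi Q)\le G_0$,
$$\mathsf E\,L_{k+1}\le qL(H,G_0)+(1-\alpha)\lambda_sL(H,G_1)+\alpha L(G_0,G_0).$$
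For $0<s\le1$, Hölder's inequality and Bernoulli's inequality give
$$\begin{aligned}H^s\big(qG_0^{1-s}+(1-\alpha)\lambda_sG_1^{1-s}\big)&\le H^s\big(q+\lambda_s(1-\alpha)^{1/s}\big)^sg^{1-s}\\&\le\Big(1+\frac sq(1-\alpha)^{1/s}\Big)h^sg^{1-s}.\end{aligned}$$
Consequently,
$$q(\mathsf E\,L_{k+1}-L_k)\le(1-\alpha)e^{-\rho}h+\int_0^1s^2(1-\alpha)^{1/s}(e^{-\rho}h)^sg^{1-s}ds+\frac{2\alpha g}{\rho^2}.\tag{14}$$

If $g=0$, then $\alpha=1$. If $h=0<g$, then $\alpha=0$. In both cases the right side vanishes.

Otherwise, write $e^{-\rho}h=ge^{-z}$ and $\bar z=\max\{z,\sqrt\rho\}\ge2$. The policy communicates when $z\le\sqrt{\rho/U_k}$, so $\alpha=\rho/\bar z^2$. Moreover,
$$L_k\ge g\int_0^1se^{-s\bar z}ds=g\,\frac{1-(1+\bar z)e^{-\bar z}}{\bar z^2}\ge\frac g{2\bar z^2}.$$
The last term of (14) equals $2g/(\rho\bar z^2)$. The first two vanish unless $z>\sqrt\rho$. In that case, $e^{-z}\le5z^{-4}$ bounds the first by $5g/(\rho z^2)$. The inequality $(1-\alpha)^{1/s}\le e^{-\alpha/s}\le s/(2\alpha)$ bounds the second by
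$$\frac g{2\alpha}\int_0^\infty s^3e^{-sz}ds=\frac{3g}{\rho z^2}.$$
The right side of (14) is thus at most $10g/(\rho\bar z^2)\le20L_k/\rho$, which proves (13).

*Step 3: The initial phase.* The value $L_0$ may be much larger than $J^\star$, so we start the potential later. Let $\sigma\le N+1$ be the first $k$ with $h_k(P_k)\le e^\rho g_k(Q_k)$. Before $\sigma$, the policy always communicates. A delivery in slot $k$ makes $P_{k+1}=Q_{k+1}$ and forces $\sigma\le k+1$.

Hence $\Pr(\sigma>k)\le r^k$, and $P_k=\Phi^kP_0$ on this event. Under any policy, the first $k$ slots have no delivery with probability at least $r^k$. Therefore
$$\mathsf E\sum_{k<\sigma}c_k(P_k)\le\sum_{k=0}^Nr^kc_k(\Phi^kP_0)\le J^\star.$$

Also, $\Pr(\sigma=k)\le q^{k-1}$. On that event $Q_k=\Phi^kQ_0$, so
$$L_k\le\tfrac32g_k(Q_k)\le\tfrac32q^{-k}g_0(Q_0).$$
As $L_{N+1}=0$, we obtain $\mathsf E\,L_\sigma\le3(N+1)J^\star/(2q)$.

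*Step 4: The total cost.* We have $c_k(P_k)\le h_k(P_k)\le e^\rho L_k$. By (13), $\mathsf E\big[L_k\mathbf 1[k\ge\sigma]\big]\le e^\rho\,\mathsf E\,L_\sigma$ for $k\le N$. Adding the initial phase and the communication charges, the cost averaged over the thresholds is at most
$$\Big(1+2(N+1)+\frac{3(N+1)^2}{2q}e^{2\rho}\Big)J^\star\le\frac{2(N+1)^2}qe^{9\sqrt{N/q}}J^\star.$$
Some deterministic threshold sequence does at least as well as this average. Adding $J_\circ\ge0$ to both costs preserves the bound. ∎

## V. Numerical Example

Consider a vehicle modelled as a double integrator, with a radar that measures position:
$$A=\begin{pmatrix}1&1\\0&1\end{pmatrix},\quad B=\begin{pmatrix}0\\1\end{pmatrix},\quad C=\begin{pmatrix}1&0\end{pmatrix},\quad\Omega_k^x=I,\quad\Omega_k^a=1.$$
Theorem 1 applies at every stage $k\le N-2$, for every horizon. To see this, take $\zeta=(-1,1)^\top$. Then $CA^j\zeta=j-1$, and $\Gamma_{k+2}A^2\zeta\ne0$ exactly when $2S_{12}+S_{22}\neq0$ for $S=S_{k+3}$. This holds because $S\succeq I$ and the Riccati recursion preserves $S_{12}\ge0$. Indeed, the new off-diagonal entry is
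$$S_{11}-\frac{S_{12}^2}{1+S_{22}}+\frac{S_{12}}{1+S_{22}}.$$

The failure can be seen at moderate covariances. Use the noise levels and reliabilities of the experiment in [1], namely $W=0.3I$, $V=0.1$, and $(\lambda_s,\lambda_c)=(0.8,0.85)$. Let $N=2$ and $\bar\theta=0$. Then $\Gamma_2=\operatorname{diag}(0,1/2)$, $(\Gamma_1)_{11}=2/7$, and communication is optimal at stage 1. For $P=\operatorname{diag}(27,20)$ and $Q=\operatorname{diag}(s,20)$ with $0\le s\le27$, equation (1) gives
$$\Delta_0(P,Q)=\lambda_c\Big(\frac{2(27-s)}7-\frac{160}{s+20.4}\Big)=\frac{2\lambda_c(s-2)(4.6-s)}{7(s+20.4)}.$$
As the base station's position variance $s$ grows, the optimal action changes from sensing to communication at $s=2$, and back to sensing at $s=4.6$.

## VI. Conclusion

The order-threshold theorem of [1] cannot be extended to generic partially observed sources. What holds for all sources is an approximation guarantee of $\exp(O(\sqrt N))$, and the order of this exponent is best possible whenever $0<\lambda_s\le\lambda_c\le1$ and $\lambda_s<1$. Our lower bound uses a dimension that grows with the horizon. The worst-case loss in fixed dimension, the constant in the exponent, and the regime $\lambda_c<\lambda_s$ remain open.
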